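\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eG}{\varepsilon_{\mathrm G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\calL}{\mathcal{L}}

\title{From Gibbs Correctors to Consensus: Sharp Limits of Error Correction in Uniform-Rate Discrete Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs corrector is meant to erase the errors that a discrete diffusion sampler made earlier. The known guarantee assumes that the learned score is accurate wherever the sampler goes, whereas training controls it only on noised data. We determine how much error can be erased under the training loss. Suppose that the score-entropy error, integrated over noise levels, is $\eta$, and that the last-level Gibbs conditionals are accurate on the data. A predictor alone has worst-case total-variation error of order $\sqrt\eta$. Given a spectral gap, the corrector of Liang, Shroff and Liang reduces this to $1-e^{-\eta}$, and we prove that this value is optimal. Any sampler that improves on it needs $\exp(d^{\Omega(1)})$ score evaluations, even if the gap is nearly the largest possible at every noise level. For $\eta<\log 2$ the network nevertheless determines the target. The barrier disappears when the gap survives conditioning on a prefix, as it does under their contraction hypothesis. In that case a new corrector, which runs several chains with shared randomness and lets them vote, attains the optimal error $1-1/\lfloor e^\eta\rfloor$. In particular, any loss below one bit can be corrected to accuracy $\eps$ at a cost polylogarithmic in $1/\eps$. For mixtures of such targets, the same corrector removes spurious samples and leaves only an error in the mixture weights.
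\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process with a learned score. For text and other discrete data, the uniform-rate process is a standard choice \cite{campbell,lou}. Its reverse process can overwrite any token at any time, so the sampler has a chance to repair its own mistakes. In experiments, corrector steps keep improving the samples after a finer predictor grid has stopped helping \cite{psi,gadd}.

The predictor is well understood. Let $\eta$ be the score-entropy error of the network, integrated over noise levels. Exact simulation of the learned reverse process has Kullback--Leibler (KL) error at most $\eta$, apart from initialization, and hence total-variation (TV) error at most $\sqrt{\eta/2}$ \cite{chenying}. Refining the grid does not lower this floor. To go below it, a corrector must remove error that comes from the network itself.

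Liang, Shroff and Liang \cite{gadd} observed that the concrete score contains every single-site conditional, and built the Gibbs-Accelerated Discrete Diffusion (GADD) sampler on this fact. In their analysis each corrector loop resets the error, so the final accuracy is governed by the last noise level. The argument assumes that the score is accurate under the law of the \emph{sampler}, and they suggest that the warm start supplied by the diffusion should ensure this. Training, however, places almost no constraint on strings that noised data rarely produce. A sample that lands on such a string may be held there by conditionals that are wrong but mutually consistent. This leads to the following question.

\medskip
\emph{Question: When the score is accurate only in the sense of the training loss, how much of the predictor's error can a Gibbs corrector, or any efficient sampler, remove?}
\medskip

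We answer it with matching upper and lower bounds. Under either of two natural mixing conditions the constants are exact, and the two answers differ.

\subsection{Our Contributions}

Table~\ref{tab} summarizes the results.

\textbf{Gibbs Correction under the Training Loss:} Given a spectral gap, GADD has error $1-e^{-\eta}\le\eta$ up to arbitrarily small terms (Theorem~\ref{thm:gadd}). It therefore squares the worst-case error of the predictor. It can be this large even on product targets, however many corrector steps are run.

\textbf{A Computational Barrier:} Under a spectral gap alone, no sampler with polynomially many score evaluations improves on $1-e^{-\eta}$ (Theorem~\ref{thm:lower}). This holds for binary tokens and a gap of $d^{-1-\gamma}$ at every noise level, for any $\gamma>0$. For $\eta<\log2$ the target is identifiable from the network (Proposition~\ref{prop:id}), so the barrier is one of computation.

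\textbf{Algorithmic Design:} We introduce Consensus-Corrected Discrete Diffusion (CCDD), which needs no further training and no data. If the gap survives conditioning on a prefix, CCDD attains the optimal error $1-1/\lfloor e^\eta\rfloor$ (Theorem~\ref{thm:ccdd}). This is zero exactly when the loss is below one bit. Under the contraction hypothesis of \cite{gadd}, it then recovers their polylogarithmic dependence on $1/\eps$ with no accuracy assumption under the sampler's law.

\textbf{Multimodal Targets:} For a mixture of such distributions no global gap is needed. If $\eta$ is small compared with the least mixture weight, CCDD returns a reweighting of the true modes to any accuracy (Theorem~\ref{thm:mix}).

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c}
\textbf{Target class} & \textbf{Predictor only} & \textbf{GADD} & \textbf{Best efficient sampler}\\ \hline\hline
No mixing assumption & $\Theta(\sqrt\eta)$ & $\Theta(\sqrt\eta)$ & $\Theta(\sqrt\eta)$\\ \hline
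Spectral gap & $\Theta(\sqrt\eta)$ & $1-e^{-\eta}$ & $1-e^{-\eta}$ (Thms.~\ref{thm:gadd}, \ref{thm:lower})\\ \hline
Hereditary gap or contraction & $\Theta(\sqrt\eta)$ & $1-e^{-\eta}$ & $1-1/\lfloor e^\eta\rfloor$ (Thm.~\ref{thm:ccdd})
\end{tabular}
\caption{\emph{Worst-case TV error when the total loss is $\eta$ and the last-level conditionals are accurate on the data, up to arbitrarily small additive terms. Efficient means polynomially many score evaluations. The entries $\Theta(\sqrt\eta)$ refer to $\eta\le1$. Lower bounds other than Theorem~\ref{thm:lower} are in Proposition~\ref{prop:rest}.}}
\label{tab}
\end{table}

\subsection{Related Works}

\textbf{Correctors and Score Error.} Guarantees for uniform-rate predictors bound the KL error by the integrated loss \cite{chenying,dhw}. Gibbs correctors for these models appear in \cite{gadd,loo}, and \cite{yuan} studies error correction through KL contraction. For continuous data, \cite{llt} analyzes predictor--corrector methods with an $L^2$-accurate score. The closest work in aim is \cite{gmrr}, which studies error accumulation for targets with a Poincar\'e inequality. It describes a minimax-optimal but inefficient sampler that searches for any target consistent with the score. Proposition~\ref{prop:id} rests on the same idea, and Theorem~\ref{thm:lower} shows that in our setting this search has no efficient substitute. That low-noise scores ignore isolated components is well known \cite{blind}. Our Lemma~\ref{lem:polish} is a standard warm-start argument; see \cite{klv} for learned Gibbs chains started at data.

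\textbf{Lower Bounds for Diffusion Sampling.} The bounds of \cite{xunprice,chenwang,accuracy,settling} are polynomial in the dimension and concern the cost of finding a hidden part of the target. In our instance the target is easy to find, and the difficulty is to recognize an extra component added by the network. The proof embeds in a score function the obstruction that Goldreich and Ron \cite{gr} found for testing expansion: a local exploration of a random graph cannot tell how large its component is.

\textbf{Coupling and Voting.} Coupled chains have long served as a convergence diagnostic \cite{johnson}. Our synchronization routine combines self-reduction \cite{jvv} with the correlated sampling of \cite{kt}, in the spirit of replicable algorithms \cite{ilps}. Keeping a short list when no majority exists is the idea of list-decodable learning \cite{csv}. To our knowledge, these tools have not been used to remove score error.

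\section{Preliminaries}

\subsection{Discrete Diffusion Sampling}
\label{sec:diff}

Data lie in $[S]^d$ and have law $q$. The forward process jumps to each Hamming neighbor at rate $1/S$, and $q_t$ is its law at time $t$. The target is $\pi:=q_\delta$ for an early-stopping time $\delta>0$. One \emph{evaluation} of the network at $(t,x)$ returns positive estimates $s_t(y,x)$ of $q_t(y)/q_t(x)$ for all neighbors $y$ of $x$. The score-entropy error \cite{lou} is
\[
\calL(t):=\frac1S\,\E_{x\sim q_t}\sum_{y:\Ham(x,y)=1}\phi\Big(\frac{q_t(y)}{q_t(x)},\,s_t(y,x)\Big),
\qquad \phi(a,b):=b-a+a\log\frac ab .
\]
A \emph{predictor} simulates the learned reverse process from a uniform string at time $T$ down to time $\delta$. Its output law is denoted by $p$. For exact simulation,
\begin{equation}\label{eq:girsanov}
\KL(\pi\|p)\le\int_\delta^T\calL(t)\,dt+e^{-T}d\log S
\end{equation}
by the Girsanov bound \cite{chenying}. The true ratios lie within a factor $1+S/\delta$ of $1$, and clipping the network to this range does not increase $\calL$. After clipping, uniformization performs the simulation with polynomially many evaluations in expectation. Alternatively, $\tau$-leaping reaches any constant discretization error in $\widetilde O(d)$ evaluations, with the loss measured on its grid \cite[Theorem 1]{dhw}.

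\subsection{Random-Scan Gibbs Samplers}

For $j\in[d]$, let $P_j$ be the following kernel. It picks $i\in[d]$ uniformly, resamples token $i$ from $\pi^i(\cdot|x^{-i})$ if $i\ge j$, and otherwise does nothing. Thus $P:=P_1$ is the random-scan Gibbs sampler. We distinguish three mixing conditions with parameter $\rho>0$.
\begin{itemize}
\item[(G)] \emph{Gap.} The spectral gap of $P$ is at least $\rho$.
\item[(H)] \emph{Hereditary gap.} For every $j$ and every value of the first $j-1$ tokens, $P_j$ has spectral gap at least $\rho$ on the strings with that prefix.
\item[(C)] \emph{Contraction.} $\mathrm W_1(\mu P,\nu P)\le(1-\rho)\mathrm W_1(\mu,\nu)$ for all $\mu,\nu$, where $\mathrm W_1$ is the Wasserstein distance for the Hamming metric.
\end{itemize}
Condition (C) is the hypothesis of \cite{gadd}, where $\rho$ is called the spectral gap. We have (C)$\Rightarrow$(H)$\Rightarrow$(G); the first implication is checked in Appendix~\ref{app:sync}. Condition (H) is the usual form of rapid mixing for self-reducible problems, and spectral independence under all pinnings gives it with polynomial $1/\rho$ \cite{alo}.

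Following \cite[Appendix B]{gadd}, one evaluation yields the learned conditionals
\[
\hat\pi^i(a|x):=\frac{s_\delta(x^{-i}\oplus_i a,\,x)}{\sum_{b\in[S]}s_\delta(x^{-i}\oplus_i b,\,x)},\qquad s_\delta(x,x):=1 .
\]
They define kernels $\hat P_j$ and $\hat P$. We do not assume that they are the conditionals of any distribution.

\subsection{List of Notations}

The string $x^{-i}\oplus_i a$ is $x$ with token $i$ replaced by $a$. Logarithms are natural. For nonnegative measures, $|\mu|$ is the total mass, $\mu\wedge\nu$ is the pointwise minimum, and $\TV(\mu,\nu):=\frac12\|\mu-\nu\|_1$.

\section{Discrete Diffusion Sampling with Consensus Correctors}

\subsection{The CCDD Algorithm}

Rapid mixing lets a good sample forget its starting point. If independent good samples are driven by suitably shared randomness, they can be made to reach the \emph{same} string. Samples that the network has trapped elsewhere may also agree with each other, but they can be outvoted. Algorithm~\ref{alg} implements this idea.

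\begin{algorithm}[ht]
\caption{Consensus-Corrected Discrete Diffusion (CCDD)}\label{alg}
\KwIn{predictor, network $s_\delta$, integers $m,R,B,L$, a voting rule}
\Repeat{a string is selected, or $R$ trials have been made}{
Draw independent replicas $x_0,\dots,x_m$ from the predictor\;
Synchronize them, with $B$ Gibbs steps each, to obtain $z_0,\dots,z_m$\;
Apply the voting rule\;
}
Run $L$ steps of $\hat P$ from the selected string (from $z_0$ if there is none)\;
\Return{the final state}
\end{algorithm}

We use three voting rules. In each, occurrences are counted among $z_1,\dots,z_m$.
\begin{itemize}
\item \emph{Majority:} select $z_0$ if it occurs more than $m/2$ times.
\item \emph{List}, with parameter $k$: select uniformly among the distinct strings that occur more than $m/(k+1)$ times.
\item \emph{Filter}, with parameter $w_*$: select $z_r$, where $r\ge1$ is uniform among the replicas whose string occurs more than $w_*m/2$ times.
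\end{itemize}
The last two rules are used with $R=1$.

\subsection{Synchronizing Replicas from the Score}
\label{sec:sync}

\textbf{By coupling.} At each of $B$ steps, all replicas update the same uniformly chosen position. Replica $0$ draws its new token from its learned conditional. Each other replica draws its token from the maximal coupling of its learned conditional with that of replica $0$, given the draw of replica $0$.

\textbf{By pinning.} Let $B=dM$. For $j=1,\dots,d$, draw a fresh shared i.i.d.\ sequence $(a_s,u_s)_{s\ge1}$, uniform on $[S]\times[0,1]$. Each replica then does the following.
\begin{enumerate}
\item Run $\hat P_j$ for $M$ steps with private randomness. Let $f$ be the empirical law of token $j$ over the $M$ visited states.
\item Let $a$ be the first $a_s$ with $u_s<f(a_s)$.
\item Return to the state at a uniformly chosen one of the times at which token $j$ equaled $a$.
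\end{enumerate}
Seen alone, a replica just returns to a uniformly random time of its own run. Seen together, replicas with a common prefix tend to choose the same next token.

\subsection{Convergence Analysis of GADD and CCDD}

Both assumptions take expectations under the target only.

\begin{assumption}\label{ass:pred}
$\KL(\pi\|p)\le\eta$.
\end{assumption}

\begin{assumption}\label{ass:last}
$\frac1d\sum_{i}\E_{x\sim\pi}\KL\big(\pi^i(\cdot|x^{-i})\,\|\,\hat\pi^i(\cdot|x)\big)\le\eG^2$.
\end{assumption}

By \eqref{eq:girsanov}, $\eta$ is essentially the total loss, and it may also absorb discretization error. Assumption~\ref{ass:last} holds with $\eG^2=S\calL(\delta)/d$. Indeed, positive vectors $a,b$ satisfy $\sum_u\phi(a_u,b_u)=|a|\,\KL(a/|a|\,\|\,b/|b|)+\phi(|a|,|b|)$, and the true ratios at a position sum to at least $1$. We consider the regime in which $\eG$ is small while $\eta$ need not be.

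We start with GADD, with its $L$ corrector steps placed at the last level.

\begin{theorem}[Error of GADD]\label{thm:gadd}
Under Assumptions~\ref{ass:pred}, \ref{ass:last} and condition (G), let $\eps\in(0,1/2)$ and $L=\lceil2\rho^{-1}\log(1/\eps)\rceil$. Then
\[
\TV(p\hat P^L,\pi)\le 1-e^{-\eta}+2\eps+\eG\sqrt{L/\eps}.
\]
\end{theorem}

Under (H), voting improves on this bound.

\begin{theorem}[Convergence of CCDD]\label{thm:ccdd}
Let Assumptions~\ref{ass:pred}, \ref{ass:last} and condition (H) hold, and let $\eps\in(0,1/2)$. There are $m,R=O(\log(1/\eps))$ and $L=O(\rho^{-1}\log(1/\eps))$ such that the following holds whenever $\eG\le c\,\eps/(m^2(B+L))$. The constant $c>0$ and the implicit constants depend only on $\eta$.
\begin{enumerate}
\item[(a)] If $\eta<\log2$, the majority rule gives TV error at most $\eps$. It suffices to synchronize by pinning with $B=O(Sd^3/\rho)$ or, under (C), by coupling with $B=O(\rho^{-1}\log 2d)$.
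\item[(b)] For any $\eta$, let $k=\lfloor e^\eta\rfloor$. The list rule gives TV error at most $1-1/k+\eps$, with synchronization by pinning and $B=O(Sd^3m^4/(\rho\eps^2))$.
\end{enumerate}
\end{theorem}

Under (C), part (a) uses $O(\log^2(1/\eps))$ predictor runs of constant accuracy and $O(\rho^{-1}\log(2d)\log^2(1/\eps))$ further evaluations. The next result drops the global gap.

\begin{theorem}[Mixtures]\label{thm:mix}
Let $\pi=\sum_jw_j\pi_j$ with all $w_j\ge w_*$. Suppose that each $\pi_j$ has full support and satisfies (H) and Assumption~\ref{ass:last} in place of $\pi$, and that Assumption~\ref{ass:pred} holds with $\eta\le w_*/100$. Let $\eps\in(0,1/2)$. There are $m,B,L$, and a bound on $1/\eG$, all polynomial in $(d,S,1/\rho,1/w_*,1/\eps)$, such that if $\eG$ is at most the reciprocal of this bound, the following holds. With pinning and the filter rule, the output is within TV distance $\eps$ of $\sum_jw_j'\pi_j$, for some weights with $\TV(w,w')\le\sqrt{\eta/2}+\eps$.
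\end{theorem}

The hypothesis on the components is natural for well-separated modes, such as the spiky targets of \cite{gadd}, because the conditionals of $\pi$ near a mode are those of that mode. An error of order $\sqrt\eta$ in the weights is unavoidable in general (Proposition~\ref{prop:rest}(i)).

\subsection{Proof Sketch of Theorems~\ref{thm:gadd}--\ref{thm:mix}}

The full proofs are in Appendix~\ref{app:upper}.

\textbf{Step 1: Isolating the Warm Part (Lemmas~\ref{lem:warm} and~\ref{lem:polish}).}
Assumption~\ref{ass:pred} forces a part of $p$ of mass nearly $e^{-\eta}$ to be dominated by a multiple of $\pi$. On that part, accuracy under $\pi$ suffices, and Gibbs steps converge. Nothing is known about the remainder. This proves Theorem~\ref{thm:gadd}.

\textbf{Step 2: Synchronizing the Replicas (Lemma~\ref{lem:sync}).}
Call a replica good if it comes from the warm part. Both routines make good replicas agree. Neither lets the other replicas change the marginal law of a good one.

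\textbf{Step 3: Analyzing the Vote.}
A string with enough votes must be the endpoint of a constant fraction of the replicas that are good. By Markov's inequality, its law is then dominated by a multiple of $\pi$, up to a small error. This holds however the bad replicas behave, and uses no mixing condition. The selection may be biased, but the bias is bounded and the last $L$ steps remove it.

\section{Analysis of the Barrier under a Spectral Gap}

A \emph{sampler} is any randomized algorithm that evaluates the network adaptively, at arbitrary strings and noise levels, and outputs a string. Its other computation is unrestricted. In this section $S=2$, and $t_*>0$ is the absolute constant defined in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality of $1-e^{-\eta}$]\label{thm:lower}
Fix $\eta>0$, let $n\ge n_0(\eta)$, $d\ge3n$ and $0<\delta\le t_*$. For every sampler that makes at most $2^{n/20}$ evaluations, there are a data law $q$ and a network such that:
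\begin{enumerate}
\item[(a)] for every $t>0$, the Gibbs sampler of $q_t$ has spectral gap at least $c/(n^4d)$, for an absolute constant $c>0$;
\item[(b)] $\int_0^\infty\calL(t)\,dt\le\eta$, and $\calL(t)\le2^{-n}$ for all $t\le t_*$;
\item[(c)] the output is at TV distance at least $1-e^{-\eta}-2/n$ from $q_\delta$.
\end{enumerate}
\end{theorem}

Take $n=\lfloor d^{\gamma/5}\rfloor$ with a small $\gamma>0$. For large $d$ the gap is then at least $d^{-1-\gamma}$, close to the value $1/d$ for independent tokens, while the number of evaluations is $\exp(d^{\Omega(1)})$. Theorems~\ref{thm:ccdd} and~\ref{thm:lower} show that a spectral gap and a contraction rate, which play the same role in the analysis of \cite{gadd}, lead to different optimal errors.

The proof is in Appendix~\ref{app:lower}. It encodes a random graph in the cube so that Gibbs steps walk along its edges. The graph has two components. The data live on one of them, which holds a fraction of about $e^{-\eta}$ of the vertices, and the network treats both as data. Each evaluation reveals the neighbors of at most three vertices, which says almost nothing about the component they are in.

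The barrier is not caused by a lack of information.

\begin{proposition}[Identifiability]\label{prop:id}
Let $\eta<\log2$ and $S\ge2$. Suppose that $\pi$ and $\pi'$ both satisfy (G) and Assumptions~\ref{ass:pred} and~\ref{ass:last}, for the same predictor and network. Then $\TV(\pi,\pi')\le C_\eta(e^{-\rho L}+\sqrt L\,\eG)$ for every $L\ge1$.
\end{proposition}

The remaining lower bounds in Table~\ref{tab} are elementary.

\begin{proposition}\label{prop:rest}
Fix $\eta>0$, let $n\ge n_0(\eta)$, $d\ge 3n$ and $0<\delta\le t_*$. Consider networks that satisfy (b) of Theorem~\ref{thm:lower}. The following errors occur, up to an additive $2^{1-n}$.
\begin{enumerate}
\item[(i)] Every sampler, with any number of evaluations, has error at least $\frac12\min\{\sqrt\eta,\frac12\}$ on some target.
\item[(ii)] Every such sampler has error at least $1-1/\lfloor e^\eta\rfloor$ on some product target.
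\item[(iii)] On some product target, GADD with an exact predictor, $T\to\infty$, and any numbers of corrector steps at any levels has error at least $1-e^{-\eta}$.
\item[(iv)] For $\eta\le1$, the exact predictor with $T\to\infty$ has error at least $\sqrt\eta/8$ on some product target.
\end{enumerate}
\end{proposition}

Product targets satisfy (C) with $\rho=1/d$. Part (iii) therefore shows that a warm start does not by itself supply the accuracy under the sampler's law that \cite{gadd} assumes.

\section{Conclusion}

Under the training loss, a Gibbs corrector reduces the worst-case error from order $\sqrt\eta$ to $1-e^{-\eta}$. With only a spectral gap, this is the limit for efficient samplers. With a hereditary gap, synchronized replicas and a vote remove the error entirely below one bit of loss, and no method can do so at or above one bit. The upper bounds need accurate last-level conditionals, and the lower bound treats the network as a black box. We have not optimized the cost of synchronization by pinning or tested CCDD on trained models. It remains open whether a hereditary gap allows correction at near-linear cost.

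\begin{thebibliography}{99}\small
\bibitem{alo} N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS, 2020.
\bibitem{campbell} A. Campbell et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.
\bibitem{csv} M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
\bibitem{chenying} H. Chen, L. Ying. Convergence analysis of discrete diffusion model: exact implementation through uniformization. arXiv:2402.08095, 2024.
\bibitem{chenwang} S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
\bibitem{psi} J. Deschenaux, C. Gulcehre, S. S. Sahoo. The diffusion duality, chapter II: $\Psi$-samplers. arXiv:2602.21185, 2026.
\bibitem{dhw} D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008, 2026.
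\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195, 2008.
\bibitem{gmrr} G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
\bibitem{gr} O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica 32, 2002.
\bibitem{loo} S. Gourevitch et al. Uniform diffusion models revisited: leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
\bibitem{jvv} M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci. 43, 1986.
\bibitem{johnson} V. E. Johnson. Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths. J. Amer. Statist. Assoc. 91, 1996.
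\bibitem{kt} J. Kleinberg, \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM 49, 2002.
\bibitem{klv} F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. COLT, 2025.
\bibitem{llt} H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. NeurIPS, 2022.
\bibitem{lp} D. Levin, Y. Peres. Markov Chains and Mixing Times, 2nd ed. AMS, 2017.
\bibitem{gadd} Y. Liang, N. Shroff, Y. Liang. From scores to Gibbs correctors: accelerating uniform-rate discrete diffusion models. arXiv:2605.27352, 2026.
\bibitem{lou} A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.
\bibitem{blind} L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
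\bibitem{xunprice} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem{yuan} W. Yuan, S. Jeong, A. Aghazadeh. On the error-correcting effects of stochasticity in discrete diffusion. arXiv:2605.26582, 2026.
\bibitem{accuracy} Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem{settling} Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\end{thebibliography}

\newpage
\appendix
\begin{center}\huge\textbf{Appendix}\end{center}

\section{Proofs of Theorems~\ref{thm:gadd}--\ref{thm:mix}}
\label{app:upper}

\subsection{Step 1: Isolating the Warm Part}

\begin{lemma}\label{lem:warm}
Under Assumption~\ref{ass:pred}, $|p\wedge\Lambda\pi|\ge e^{-\eta}-1/\Lambda$ for all $\Lambda>0$, and $|p\wedge2\pi|\ge1-2\eta$.
\end{lemma}
\begin{proof}
Let $u=p/\pi$. Since $\log\min\{u,\Lambda\}\ge\log u-u/\Lambda$, Jensen's inequality gives $\E_\pi\min\{u,\Lambda\}\ge e^{-\eta-1/\Lambda}\ge e^{-\eta}-1/\Lambda$. For the second claim, $u-1-\log u\ge(u-2)_+/2$, and the left side has $\pi$-mean at most $\eta$.
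\end{proof}

Write $\Delta(\Lambda):=\sqrt\Lambda\,(e^{-\rho L}+\sqrt L\,\eG)$.

\begin{lemma}\label{lem:polish}
Assume (G) and Assumption~\ref{ass:last}. Let $|\mu|\le1$, and suppose that $\mu(A)\le\Lambda\pi(A)+b$ for all sets $A$. Then $\TV(\mu\hat P^L,|\mu|\pi)\le b+\Delta(\Lambda)$.
\end{lemma}
\begin{proof}
Let $a=|\mu\wedge\Lambda\pi|$. Taking $A=\{\mu>\Lambda\pi\}$ shows that $|\mu|-a\le b$, so the rest of $\mu$ contributes at most $b$. If $a=0$ we are done. Otherwise put $\bar\mu=(\mu\wedge\Lambda\pi)/a\le(\Lambda/a)\pi$.

The kernel $P$ is an average of orthogonal projections in $L^2(\pi)$, so its spectrum is nonnegative. Hence $\TV(\bar\mu P^L,\pi)\le\sqrt{\Lambda/a}\,e^{-\rho L}$. Moreover, $\bar\mu P^\ell\le(\Lambda/a)\pi$ for every $\ell$. By the chain rule, the KL divergence between the exact and learned trajectories from $\bar\mu$ is at most $(\Lambda/a)L\eG^2$. Apply Pinsker's inequality, add the two bounds, and multiply by $a\le1$.
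\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadd}]
Apply Lemma~\ref{lem:polish} to $\mu=p\wedge(\pi/\eps)$, with $b=0$. By Lemma~\ref{lem:warm}, the rest of $p$ has mass at most $1-e^{-\eta}+\eps$. Finally, $\Delta(1/\eps)\le\eps+\eG\sqrt{L/\eps}$.
\end{proof}

\subsection{Step 2: Synchronizing the Replicas}

\begin{lemma}\label{lem:sync}
Let $\xi\in(0,1)$ and let Assumption~\ref{ass:last} hold. Under (C), synchronize by coupling with $B=\lceil\rho^{-1}\log(d/\xi)\rceil$. Under (H), synchronize by pinning with $M=\lceil8Sd^2/(\rho\xi^2)\rceil$. There are a kernel $K$ and a function $D$, determined by the network and the routine, with the following properties. Given all starting points, $z_r$ has law $K(x_r,\cdot)$ and $\mbP(z_0\ne z_r)=D(x_0,x_r)$. For pinning, the latter identity holds for every pair of distinct replicas. Furthermore,
\[
\TV(\pi K,\pi)\le\zeta:=\sqrt B\,\eG,\qquad \E_{\pi\otimes\pi}D\le\xi':=\xi+8B\eG .
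\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sync}.
\end{proof}

\subsection{Step 3: Analyzing the Vote}

\begin{proof}[Proof of Theorem~\ref{thm:ccdd}]
Let $k=\lfloor e^\eta\rfloor$ and $g=\frac12\big(e^{-\eta}-\frac1{k+1}\big)>0$. By Lemma~\ref{lem:warm}, $p_1:=p\wedge(\pi/g)$ has mass at least $\frac1{k+1}+g$. For the analysis only, mark each replica $r$ as \emph{good} with probability $p_1(x_r)/p(x_r)$, independently of everything else. Since $p_1\le\pi/g$, Lemma~\ref{lem:sync} gives, for every set $A$,
\begin{equation}\label{eq:good}
\mbP(r\text{ good},\,z_r\in A)\le\frac{\pi(A)+\zeta}{g},\qquad
\mbP(0,r\text{ good},\,z_0\ne z_r)\le\frac{\xi'}{g^2}.
\end{equation}
Below, replicas are counted among $1,\dots,m$.

\emph{Part (a).} Here $k=1$. Take $\xi=g^3/32$. For small enough $c$ we have $\xi'\le2\xi$. Let $F$ be the event that more than $(1-g)m/2$ replicas are bad. By Hoeffding's inequality, $\mbP(F)\le e^{-mg^2/2}$, and we take $m$ large enough that this is at most $1/8$.

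A trial selects $z_0$ if replica $0$ is good, $F$ fails, and fewer than $gm/2$ good replicas disagree with $z_0$. By Markov's inequality and \eqref{eq:good}, the probability that replica $0$ is good and at least $gm/2$ good replicas disagree with it is at most $2\xi'/g^3\le1/8$. So each trial succeeds with probability at least $\frac12-\frac18-\frac18=\frac14$.

Conversely, suppose that a trial selects $z_0\in A$ and $F$ fails. Then more than $gm/2$ good replicas end in $A$. By Markov's inequality and \eqref{eq:good}, this has probability at most $2(\pi(A)+\zeta)/g^2$. Conditional on success, the law $\mu$ of the selected string therefore satisfies
\[
\mu(A)\le\frac8{g^2}\big(\pi(A)+\zeta\big)+4e^{-mg^2/2}.
\]
By Lemma~\ref{lem:polish}, the final TV error is at most
\[
(3/4)^R+4e^{-mg^2/2}+8\zeta/g^2+\Delta(8/g^2).
\]
This is at most $\eps$ once $R$, $m$ and $\rho L$ are large enough multiples of $\log(1/\eps)$ and $c$ is small enough.

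\emph{Part (b).} Take $\xi=\eps g^2/(8m^2)$. Let $E$ be the event that more than $m/(k+1)$ replicas are good and that all good replicas agree. With pinning, the second bound in \eqref{eq:good} holds for all pairs, so
\[
\mbP(E^c)\le e^{-2mg^2}+m^2\xi'/g^2 .
\]
On $E$ the list has at most $k$ entries and contains the common endpoint of the good replicas. Let $\mu$ be the law of the selected string, restricted to the event that $E$ holds and this endpoint is selected. Then $|\mu|\ge1/k-\mbP(E^c)$. Also, $\mu(A)$ is at most the probability that more than $m/(k+1)$ good replicas end in $A$, which is at most $(k+1)(\pi(A)+\zeta)/g$. By Lemma~\ref{lem:polish}, the final error is at most
\[
1-\frac1k+\mbP(E^c)+\frac{(k+1)\zeta}{g}+\Delta\Big(\frac{k+1}g\Big).
\]
With the stated parameters, the last three terms sum to at most $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $p_1=p\wedge2\pi$ and $h_j=w_j\pi_j/\pi$, so that $\sum_jh_j=1$. Give replica $r$ the label $j$ with probability $h_j(x_r)p_1(x_r)/p(x_r)$, and otherwise call it bad. The measure $h_jp_1$ is at most $2w_j\pi_j$; let $a_j$ be its mass. Truncating $p$ at $2\pi$ moves it toward $\pi$ pointwise, so
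\[
|\sqrt{a_j}-\sqrt{w_j}|\le\|\sqrt{p_1}-\sqrt\pi\|_2\le\|\sqrt p-\sqrt\pi\|_2\le\sqrt\eta .
\]
Hence $a_j\ge0.8w_*$. By Lemma~\ref{lem:warm}, a replica is bad with probability at most $w_*/50$.

Let $E$ be the event that each label is given to more than $w_*m/2$ replicas, that fewer than $w_*m/2$ replicas are bad, and that replicas with the same label agree. There are at most $1/w_*$ labels. Hoeffding's inequality and Lemma~\ref{lem:sync}, applied to each $\pi_j$, give
\[
\mbP(E^c)\le(1+1/w_*)\,e^{-w_*^2m/6}+4m^2\xi' .
\]
On $E$, the filter keeps every labeled replica, and every string it keeps is the common endpoint of some label. Attribute the selected replica to its own label if it has one, and otherwise to a label with the same endpoint. Let $\mu_j$ be the law of the selected string, restricted to $E$ and to attribution $j$. Markov's inequality gives $\mu_j(A)\le(4/w_*)(\pi_j(A)+\zeta)$.

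Choose weights $w_j'\ge|\mu_j|$ that sum to $1$. By Lemma~\ref{lem:polish}, the output is within
\[
\mbP(E^c)+w_*^{-1}\big(4\zeta/w_*+\Delta(4/w_*)\big)
\]
of $\sum_jw_j'\pi_j$. This is at most $\eps$ for polynomially bounded $m$, $1/\xi$, $L$ and $1/\eG$.

On $E$, each labeled replica is selected with probability at least $1/m$. It follows that $\sum_j(a_j-|\mu_j|)_+\le\mbP(E^c)\le\eps$. Finally, $\sum_j(w_j-a_j)_+\le\sum_x(\pi(x)-p_1(x))_+=\TV(p,\pi)\le\sqrt{\eta/2}$. Adding these bounds gives $\TV(w,w')\le\sqrt{\eta/2}+\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The last $d-3n$ tokens are independent uniform bits, and the network returns their exact score $1$. They contribute no loss, so we describe everything on $\{0,1\}^{3n}$. Throughout, $n$ is sufficiently large.

Let $\theta=\tanh(t/2)$, and define $t_*$ by $\theta_*:=\tanh(t_*/2)=2^{-500}$. For a nonzero measure $\nu$, put $Z_\nu(x)=\sum_y\nu(y)\theta^{\Ham(x,y)}$. The noised measure $\nu_t$ is proportional to $Z_\nu$, so its score $Z_\nu(x')/Z_\nu(x)$ at neighbors $x,x'$ lies in $[\theta,1/\theta]$. Let $r=\lfloor n/40\rfloor$, and call $x$ \emph{close} if it is within distance $r$ of $\supp\,q$.

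\begin{lemma}\label{lem:local}
Let $t\le t_*$, and suppose that $q(y)\ge2^{-3n}$ on the support of $q$. Suppose that the network returns $Z_{\nu_x}(x')/Z_{\nu_x}(x)$ at $(t,x)$, where $0<|\nu_x|\le2^n$. Suppose also that $\nu_x$ agrees with $q$ on the ball of radius $3r$ around $x$ whenever $x$ is close. Then $\calL(t)\le2^{-n}$, and $x\sim q_t$ is close with probability at least $1-2^{-n}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

We also use the following identity. If the network at time $t$ is the exact score of $\bar q_t$ for a distribution $\bar q$, then differentiating with the forward equation gives
\begin{equation}\label{eq:debruijn}
\calL(t)=-\frac{d}{dt}\KL(q_t\|\bar q_t).
\end{equation}

\subsection{Step 1: Constructing the Instance}

Let $N=2^{\lfloor n/8\rfloor}$. By the Gilbert--Varshamov bound, there are words $b(1),\dots,b(N)\in\{0,1\}^n$ with pairwise distances greater than $n/4$. Encode the vertex $v\in[N]$ by three blocks, $c(v)=(b(v),b(v),b(v))$.

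Let $V\subset[N]$ be a uniformly random set of size $h=\lceil e^{-\eta+1/n}N\rceil$. Call its elements \emph{real} and the other vertices \emph{spurious}. Let $\sigma_1,\sigma_2$ be independent uniform permutations of $[N]$ that preserve $V$. The graph has the $2N$ edges $(v,\sigma_j(v))$, counted with multiplicity.

For an edge $e=(v,v')$ and $0\le\ell\le3n$, let $y_{e,\ell}$ take its first $\ell$ bits from $c(v')$ and the others from $c(v)$. Set
\[
\beta=\frac1{6n^2\log(1/\theta_*)},\qquad \lambda=\frac{\beta}{2h(3n+1)},\qquad
\nu_U=\frac{1-\beta}h\sum_{v\in U}\delta_{c(v)}+\lambda\sum_{e\text{ meets }U}\sum_{\ell=0}^{3n}\delta_{y_{e,\ell}}
\]
for $U\subset[N]$. The data law is the probability measure $q:=\nu_V$. Its atoms have mass at least $\lambda\ge2^{-3n}$, and $|\nu_U|\le N/h\le2^n$ for all $U$.

For a string $x$, let $U(x)$ consist of the vertices whose words are nearest to the three blocks of $x$, one per block, with ties broken by a fixed rule. The network is defined as follows.
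\begin{itemize}
\item For $t\le t_*$, it returns $Z_{\nu_{U(x)}}(x')/Z_{\nu_{U(x)}}(x)$.
\item For $t>t_*$, it returns the exact score of $\bar q_t$, where $\bar q$ is uniform on all $N$ strings $c(v)$.
\end{itemize}
An evaluation thus depends on the instance only through the graph neighbors of the at most three vertices in $U(x)$.

\subsection{Step 2: Bounding the Loss}

In every atom $y_{e,\ell}$, at least two of the three blocks equal the word of an endpoint of $e$. This has two consequences.

First, a real atom and a spurious atom have an intact block in a common position. Their distance therefore exceeds $n/4>4r$.

Second, let an atom of $\nu_{[N]}$ lie within $3r<n/8$ of $x$. Its intact blocks are decoded correctly from $x$. So its vertex, or an endpoint of its edge, belongs to $U(x)$.

For close $x$, it follows that $\nu_{U(x)}=\nu_{[N]}=q$ on the ball of radius $3r$ around $x$. Lemma~\ref{lem:local} gives $\calL(t)\le2^{-n}$ for $t\le t_*$.

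For the higher noise levels, use \eqref{eq:debruijn}, convexity of KL and data processing. Any two noised point masses have likelihood ratio at most $\theta_*^{-3n}$ at time $t_*$, so
\[
\int_{t_*}^\infty\calL(t)\,dt=\KL(q_{t_*}\|\bar q_{t_*})\le\log\frac Nh+3n\beta\log\frac1{\theta_*}\le\eta-\frac1{2n}.
\]
Adding $t_*2^{-n}$ proves (b) for every instance.

\subsection{Step 3: Bounding the Spectral Gap}

By Friedman's theorem \cite[Theorem 1.1]{friedman}, the $4$-regular multigraph formed by two uniform permutations of $h$ points has second adjacency eigenvalue at most $3.5>2\sqrt3$, with probability $1-O(1/h)$. Call the instance \emph{expanding} if the graph on $V$ has this property, and assume in this step that it does.

For a function $f$, let $\mathcal D(f)=\sum_i\E_q\Var_q(f|x^{-i})$. For each real edge $e$, let $A_e=\sum_{\ell<3n}(f(y_{e,\ell+1})-f(y_{e,\ell}))^2$, and let $A=\sum_eA_e$. We have
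\[
\mathcal D(f)=\sum_{\{x,x'\}}\frac{q(x)q(x')}{q(x)+q(x')}\,(f(x)-f(x'))^2,
\]
where the sum runs over neighboring pairs in $\supp\,q$. Each path $(y_{e,\ell})_\ell$ crosses a given pair at most once. If $j$ paths cross it, both of its strings have mass at least $j\lambda$. Hence $\mathcal D(f)\ge\lambda A/2$.

Let $F(v)=f(c(v))$, with mean $\bar F$ and variance $\Var F$ under the uniform law on $V$. By Cauchy--Schwarz, $(f(y_{e,\ell})-F(v))^2\le3nA_e$ for $e=(v,v')$. Expansion then gives
\[
\Var F\le\frac2h\sum_{e=(v,v')}(F(v)-F(v'))^2\le\frac{6nA}h .
\]
Therefore
\[
\Var_qf\le\E_q(f-\bar F)^2\le2\Var F+\frac{3nA}h\le\frac{15nA}h\le\Gamma\,\mathcal D(f),
\qquad \Gamma:=\frac{60n(3n+1)}\beta=O(n^4).
\]
By tensorization, the same inequality holds after the $d-3n$ independent tokens are appended. The next lemma transfers it to every noise level.

\begin{lemma}\label{lem:mono}
Let $\Gamma\ge1$, and suppose that $\Var f(X)\le\Gamma\sum_i\E\Var(f(X)|X^{-i})$ for all $f$. Let $Y$ be obtained from $X$ by independent noise on each token. Then $Y$ satisfies the same inequality.
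\end{lemma}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

The Dirichlet form of the random-scan sampler is the sum of conditional variances divided by $d$. So its gap is at least $1/(\Gamma d)$ for every $q_t$, which proves (a) for expanding instances.

\subsection{Step 4: Bounding the Success Probability}

Let the sampler make $Q\le2^{n/20}$ evaluations and output $X$. We give it the graph neighbors of $U(x)$ for each evaluated string $x$, and also for $x=X$. This takes at most $J=15(Q+1)$ elementary operations. Each operation either names a vertex or reveals one value $\sigma_j^{\pm1}(v)$ at a vertex already seen.

Compare this with an ideal experiment. There, a newly named vertex is real with probability $h/N$, independently of the past. An unrevealed value $\sigma_j^{\pm1}(v)$ is a uniformly random unseen vertex, which inherits the type of $v$. The types never influence what the sampler sees. Hence any seen vertex chosen as a function of the transcript is real with probability exactly $h/N$.

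In the actual experiment, condition on the transcript and on the types of the seen vertices. Put $N'=\min\{h,N-h\}$, which is at least a constant multiple of $N$ depending on $\eta$. A newly named vertex is real with a probability within $J/(N-J)$ of $h/N$. An unrevealed value of $\sigma_j^{\pm1}$ is uniform among the available vertices of the correct type. It has already been seen with probability at most $J/(N'-J)$. Otherwise it is uniform among the unseen vertices, by symmetry. The two experiments can therefore be coupled to agree except with probability $J^2/(N'-J)=O_\eta(2^{-n/40})$.

Choose an atom of $\nu_{U(X)}$ nearest to $X$ by a fixed rule. Let $v(X)$ be its vertex, or the first endpoint of its edge. This is a seen vertex determined by the transcript. If $X$ is close, Step 2 shows that $v(X)$ is real. Averaging over the instance and the sampler,
\[
\mbP(X\text{ is close})\le h/N+O_\eta(2^{-n/40}).
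\]
An instance is expanding with probability $1-O(1/h)$. So some expanding instance has $\mbP(X\text{ is close})\le e^{-\eta}+1.5/n$. By Lemma~\ref{lem:local}, $q_\delta$ gives the close strings mass at least $1-2^{-n}$. This proves (c). \qed

\section{Proofs of Propositions~\ref{prop:id} and~\ref{prop:rest}}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Let $g=\frac12(e^{-\eta}-\frac12)$. By Lemma~\ref{lem:warm}, both $p\wedge(\pi/g)$ and $p\wedge(\pi'/g)$ have mass at least $\frac12+g$. Both are at most $p$, so their minimum has mass at least $2g$. Normalize this minimum to a probability measure $\mu$. Then $\mu$ is at most $1/(2g^2)$ times each of $\pi$ and $\pi'$. By Lemma~\ref{lem:polish}, $\mu\hat P^L$ is within $\Delta(1/(2g^2))$ of both.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rest}]
We use the strings $c(v)$ of Appendix~\ref{app:lower} and append uniform tokens as before. In (i)--(iii), the network is the exact score of a distribution $\bar q$ on finitely many of these strings. By \eqref{eq:debruijn}, the total loss is $\KL(q\|\bar q)$. Scores do not change when a measure is rescaled, so Lemma~\ref{lem:local} applies with $\nu_x$ a multiple of $\bar q$. The balls of radius $r$ around the $c(v)$ are disjoint. At time $\delta$, a noised point mass stays in its ball except with probability $2^{-n}$.

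(i) Let $\bar q$ be uniform on $c(1),c(2)$, and let $q$ have weights $\frac12\pm b$ in either order, where $b=\frac12\min\{\sqrt\eta,\frac12\}$. The loss is at most $4b^2\le\eta$. The two possible targets share one network and are at distance at least $2b-2^{1-n}$.

(ii) Let $\bar q$ be uniform on $c(1),\dots,c(k)$, where $k=\lfloor e^\eta\rfloor$. The output lies in the ball of some $c(v)$ with probability at most $1/k$. Take $q=\delta_{c(v)}$, which has loss $\log k\le\eta$.

(iii) Take $q=\delta_{c(1)}$ and $\bar q=e^{-\eta}\delta_{c(1)}+(1-e^{-\eta})\delta_{c(2)}$, so the loss is $\eta$. The predictor follows the path $\bar q_t$, and each corrector step preserves $\bar q_t$. The output law is $\bar q_\delta$.

(iv) Let $q$ be uniform. Let $\bar q$ differ from it only in that the first token equals $1$ with probability $\frac12+b$, where $b=\sqrt\eta/4$. The network returns the score of $\bar q_t$ for $t>t_*$, and the exact score $1$ for $t\le t_*$. Its loss is at most $\KL(q\|\bar q)\le4b^2\le\eta$. The first output token has bias $be^{-t_*}e^{-(t_*-\delta)}\ge b/2$.
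\end{proof}

\section{Proofs of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:sync}}
\label{app:sync}

\textbf{Marginal laws.} Under coupling, each replica follows $\hat P$, so $K=\hat P^B$. Under pinning, the token $a$ has conditional law $f$ given the replica's run. The selected time is therefore uniform and independent of the run, and stage $j$ applies the kernel $M^{-1}\sum_{\ell=1}^M\hat P_j^\ell$. In both routines, the joint law of the relevant pair of replicas depends only on their two starting points. This defines $K$ and $D$.

With exact conditionals and a start drawn from $\pi$, every state that a replica visits has law $\pi$. The chain rule and Pinsker's inequality give $\TV(\pi K,\pi)\le\sqrt B\,\eG$. It remains to bound the disagreement probability, first with exact conditionals.

\textbf{Agreement under (C).} Let $\tau_i(x,y)=\TV(\pi^i(\cdot|x^{-i}),\pi^i(\cdot|y^{-i}))$. Suppose that $x,y$ differ in one token. The distance $\mathrm W_1(\delta_xP,\delta_yP)$ is at least the sum of the TV distances between the single-token marginals, which equals $1-\frac1d+\frac1d\sum_i\tau_i(x,y)$. So (C) and the triangle inequality give $\sum_i\tau_i(x,y)\le(1-d\rho)\Ham(x,y)$ for all $x,y$. After one maximally coupled step, the expected distance is
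\[
\Big(1-\frac1d\Big)\Ham(x,y)+\frac1d\sum_i\tau_i(x,y)\le(1-\rho)\Ham(x,y).
\]
After $B$ steps, the replicas disagree with probability at most $de^{-\rho B}\le\xi$.

The same bound holds for $P_j$ on strings with a common prefix, with the sum restricted to $i\ge j$. A chain that contracts $\mathrm W_1$ by a factor $1-\rho$ has spectral gap at least $\rho$ \cite[Theorem 13.1]{lp}. Thus (C) implies (H).

\textbf{Agreement under (H).} Consider one replica at stage $j$. Given its prefix, its run is stationary for $P_j$. Let $\bar f$ be the true conditional law of token $j$ given that prefix. Covariances at lag $\ell$ decay at least like $(1-\rho)^\ell$, so $\E(f(a)-\bar f(a))^2\le2\bar f(a)/(\rho M)$ given the prefix. By Cauchy--Schwarz,
\[
\E\,\TV(f,\bar f)\le\tfrac12\sqrt{2S/(\rho M)} .
\]
Two replicas with empirical laws $f,f'$ choose the same token if the first pair accepted by either is accepted by both. This fails with probability $1-\sum_a\min\{f,f'\}/\sum_a\max\{f,f'\}\le2\TV(f,f')$. Replicas with a common prefix have the same $\bar f$. So the first disagreement occurs at stage $j$ with probability at most $2\sqrt{2S/(\rho M)}$. The sum over the $d$ stages is at most $\xi$. Tokens chosen at earlier stages never change again, so replicas that agree at every stage have equal endpoints.

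\textbf{Learned conditionals.} Couple the learned pair with the exact pair until they first differ. At a state of law $\pi$ and a uniform position, the mean TV error of a learned conditional is at most $\eG$, by Pinsker's and Jensen's inequalities. For pinning, the two pairs therefore differ with probability at most $2B\eG$.

For coupling, write the maximal coupling of two laws $a,b$ as $\mathrm{diag}(a\wedge b)+u\otimes v/|v|$, where $u=(a-b)_+$ and $v=(b-a)_+$. The second term is zero if $a=b$. Perturb $(a,b)$ by a total of $e$ in $\ell^1$. Each of $a\wedge b$, $u$ and $v$ moves by at most $e$. Since $|u|=|v|$, the term $u\otimes v/|v|$ moves by at most $3e$. Hence the coupling moves by at most four times the sum of the two TV errors, and the two pairs differ with probability at most $8B\eG$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Each token is flipped with probability at most $\theta$. So $x\sim q_t$ fails to be close with probability at most $2^{3n}\theta^r\le2^{-n}$. The true and learned ratios lie in $[\theta,1/\theta]$, so every term $\phi$ in $\calL(t)$ is at most $\theta^{-1}(1+2\log\theta^{-1})\le\theta^{-3}$.

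Now let $x$ be close, and let $x'$ be $x$ or one of its neighbors. Then $Z_q(x')\ge2^{-3n}\theta^{r+1}$. The measures $\nu_x$ and $q$ differ only at distance at least $3r$ from $x'$, so $|Z_{\nu_x}(x')-Z_q(x')|\le2^n\theta^{3r}$. The relative error is at most $\omega:=2^{4n}\theta^{2r-1}$, which is below $1/9$. Each learned ratio is thus within a factor $1\pm3\omega$ of the true one. Since $u-1-\log u\le(u-1)^2$ for $|u-1|\le1/2$, each term $\phi$ is at most $9\omega^2/\theta\le\omega/\theta$. Altogether,
\[
\calL(t)\le3n\big(2^{4n}\theta^{2r-2}+2^{3n}\theta^{r-3}\big)\le2^{-n},
\]
because $\theta\le2^{-500}$ and $r=\lfloor n/40\rfloor$. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}
\label{app:mono}

Write $f=f(Y)$. Apply the hypothesis to $\E[f|X]$, and apply the Efron--Stein inequality to $Y$ given $X$:
\[
\Var f\le\Gamma\sum_i\E\Var\big(\E[f|X]\,\big|\,X^{-i}\big)+\sum_i\E\Var(f|X,Y^{-i}).
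\]
Given $X^{-i}$, the variable $Y^{-i}$ is independent of $X^i$. By convexity of the variance, the $i$-th term of the first sum is at most $\E\Var(\E[f|X,Y^{-i}]\,|\,X^{-i},Y^{-i})$. Since $\Gamma\ge1$, the law of total variance now gives
\[
\Var f\le\Gamma\sum_i\E\Var(f|X^{-i},Y^{-i})\le\Gamma\sum_i\E\Var(f|Y^{-i}),
\]
as claimed. \qed

\end{document}
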